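\documentclass[12pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,bottom=3cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fr}{\mathfrak}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\el}{\mathrm{ell}}
\newcommand{\hy}{\mathrm{hyp}}
\newcommand{\un}{\mathrm{un}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}
\title{Controllability conditions for semigroups and discrete-time linear systems on Lie groups}
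\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a semigroup with interior points in an arbitrary connected Lie group is proper if, and only if, one of three obstructions occurs: an invariant closed set in the flag manifold, a winding function that is bounded below, or an invariant convex set in an irreducible affine quotient. This characterizes the controllability of accessible right-invariant systems on every connected Lie group.

We then consider locally controllable discrete-time linear systems with compact control range, and reduce to groups with finite semisimple center. We construct a subalgebra $\fr h_c$ such that $\fr h_c=\fr g$ implies controllability. The converse holds if the system is noncritical and the central subalgebra of the drift is nilpotent or carries no nontrivial Jordan block. Neither assumption can be omitted. For a class of inner drifts, which contains the diagonalizable ones on perfect groups, controllability is decided on the flag manifold and the affine quotients.
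\end{abstract}

\section{Introduction}

A control system is accessible when its reachable sets have interior points, and controllable when they fill the state space. For the usual systems on a connected Lie group $G$ with Lie algebra $\fr g$, accessibility is decided by a subalgebra. Controllability is harder, since it asks how large a semigroup is.

The basic case is that of a right-invariant system. Its reachable set from the identity is a semigroup $S$, which has interior points under the Lie algebra rank condition, and controllability means $S=G$ (Jurdjevic and Sussmann \cite{JS}). The obstructions to $S=G$ are known for two large classes of groups. Lawson \cite{Lawson} found them when $G$ is compact modulo its radical, after Bonnard, Jurdjevic, Kupka and Sallet \cite{BJKS} had treated semidirect products of compact groups and vector spaces. San Martin and Tonelli \cite{SM,SMT} found them when $G$ is semisimple with finite center. We know of no earlier criterion for general groups, in which a noncompact semisimple part acts on a radical.

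Linear systems have a drift made of automorphisms \cite{AT}. In continuous time, local controllability and a purely imaginary spectrum imply controllability. This was proved by Da Silva \cite{DS} for solvable groups and by Ayala and Da Silva \cite{ADS} for groups with finite semisimple center, and the local hypothesis was recently weakened in \cite{DS26}. The spectral condition is not necessary in general. Necessary and sufficient conditions are available for special groups, such as three-dimensional solvable ones \cite{ADS3}.

The discrete-time version, due to Colonius, Cossich and Santana \cite{CCS}, is
\begin{equation}\label{sys}
g_{k+1}=F(u_k)\,\psi(g_k),\qquad u_k\in U,
\end{equation}
where $\psi$ is an automorphism of $G$ with differential $\bpsi$, the range $U$ is compact, and $F:U\to G$ is continuous with $F(0)=e$. The spectral condition was carried over to (\ref{sys}) on solvable groups in \cite{ACCS}. For smooth $F$ and convex $U$, Cavalheiro, Santana and Viscovini \cite{CSV} showed that accessibility is equivalent to $\fr h=\fr g$ for a certain $\bpsi$-invariant subalgebra $\fr h$. They also showed that an ad-rank condition gives local controllability. Our starting point is the question of what must be added to obtain controllability, for a given control range on a general group. We prove three results.

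\begin{itemize}
\item Theorem \ref{thmA} lists the obstructions to $S=G$ for every semigroup with interior points in every connected Lie group. There are three. The radical contributes only characters and invariant convex sets in affine spaces that carry an invariant cone, as Minkowski space does.

\item Theorem \ref{thmB} is a counterpart for controllability of the criterion of \cite{CSV}. For locally controllable systems on groups with finite semisimple center, $\fr h_c=\fr g$ is sufficient. It is also necessary under two assumptions. One is that certain joint spectral radii differ from $1$. The other is that the central subalgebra of $\bpsi$ is nilpotent, or that $\bpsi$ is diagonalizable on it. Proposition \ref{center} reduces arbitrary groups to this setting.

\item Theorem \ref{thmC} combines the two. For a class of inner drifts, a locally controllable system is controllable exactly when it has no nontrivial invariant closed set in the flag manifold and no nontrivial invariant closed convex set in these affine spaces.
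\end{itemize}

Section \ref{prelim} fixes the notation and states the results that we quote. Section \ref{main} contains the proofs, followed by examples on the Poincar\'e group and on two solvable groups.

\section{Preliminaries}\label{prelim}

We denote by $R$ the radical of $G$, by $N$ its nilradical and by $T$ the maximal compact subgroup of $N$, with Lie algebras $\fr r$, $\fr n$ and $\fr t$. Then $T$ is a central torus, $N/T$ is simply connected, and every derivation of $\fr g$ maps $\fr r$ into $\fr n$. As in \cite{ADS}, $G$ has \emph{finite semisimple center} if all its connected semisimple subgroups have finite center. It suffices to check this on one Levi subgroup, and it holds for all matrix groups.

An automorphism $M$ of $\fr g$ is a product $M_\el M_\hy M_\un$ of commuting elliptic, hyperbolic and unipotent automorphisms. Some positive power of $M$ is the exponential of a derivation. The \emph{central subalgebra} of $M$ is
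$$\fr g^0(M)=\ker(M_\hy-I),$$
the sum of the generalized eigenspaces for the eigenvalues of modulus one. We write $\fr g^0=\fr g^0(\bpsi)$, and $G^0$ for the corresponding connected subgroup.

We quote two theorems. Here $\Aff^+(\R)$ is the group of increasing affine maps of the line.

\begin{theorem}[Lawson \cite{Lawson}; see also {\cite[Section V.5]{HHL}}]\label{lawson}
Let $S$ be a proper semigroup with nonempty interior in a connected solvable Lie group. There is a continuous homomorphism $\phi$ of that group onto $\Aff^+(\R)$, or onto its translation subgroup, such that $\phi(S)$ maps $[0,\infty)$ into itself.
\end{theorem}

\begin{theorem}[San Martin \cite{SM}; see also \cite{SMT}]\label{sanmartin}
In a connected semisimple Lie group with finite center, a semigroup with nonempty interior that is transitive on the maximal flag manifold is the whole group.
\end{theorem}

The following facts are elementary and will be used often.

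\begin{lemma}\label{elem}
Let $S$ be a nonempty open semigroup in a connected Lie group $H$.
\begin{itemize}
\item[1-] If $S$ meets a compact subgroup, then $S=H$.
\item[2-] If $S$ meets a closed normal subgroup $H_1$, then $SH_1=H$, and every compact subset of $H/H_1$ is the image of a compact subset of $S$.
\item[3-] If $H=\R^d$ and $S\ne H$, then some linear form is positive on $S$.
\end{itemize}
\end{lemma}

\begin{proof}
If $s\in S$ lies in a compact subgroup, it is a limit of its negative powers. One of these is in $S$, so $e\in S$ and $S=H$. Item 2 follows because $H\to H/H_1$ is open. For item 3, note that an open set stable under rational convex combinations is convex. Hence $\bigcup_{j\ge1}S/j$ is an open convex set that misses $0$.
\end{proof}

We now turn to (\ref{sys}). Let $\cR_k$ be the set of points reachable from $e$ in $k$ steps, and $\cC_k$ the set of points that can be steered to $e$ in $k$ steps. Their unions are $\cR$ and $\cC$. Controllability means $\cR=\cC=G$.

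\begin{definition}
The system is \emph{locally controllable} if $e\in\inte\cR_k$ for some $k$.
\end{definition}

The ad-rank condition implies this property \cite{CSV}. So does controllability: by Baire's theorem some $\cR_k$ has an interior point, and that point can be steered to $e$.

Let $\Gamma=G\rtimes\Z$, with elements written $g\psi^k$. It acts on $G$ by $x\mapsto g\psi^k(x)$ and on $\fr g$ by $\Ad(g\psi^k)=\Ad(g)\bpsi^k$. A \emph{word of length} $k\ge1$ is an element of $(F(U)\psi)^k=\cR_k\psi^k$. Thus $g\in\cC_k$ if, and only if, $\psi^kg^{-1}$ is a word. Put
$$\mathcal S=\bigcup_{k\ge1}(\inte\cR_k)\,\psi^k .$$
This open subset of $\Gamma$ is stable under multiplication by words on both sides. The inverses of the words are the words of the \emph{reversed system}, which has drift $\psi^{-1}$ and exchanges $\cR$ and $\cC$.

\begin{proposition}\label{basic}
Let the system be locally controllable.
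\begin{itemize}
\item[1-] $\cR$ is the increasing union of the open sets $\{g:g\psi^k\in\mathcal S\}$, and $\cC$ is that of the open sets $\{g:\psi^kg^{-1}\in\mathcal S\}$.
\item[2-] Let $\mathcal A$ be one of $\cR,\overline\cR,\cC,\overline\cC$. If $\psi^k(g)\in\mathcal A$ for all $k\in\Z$, then $\mathcal Ag\subset\mathcal A$.
\item[3-] If $\cR$ and $\cC$ are dense, the system is controllable. In that case $B\psi^k\cup\psi^kB\subset\mathcal S$ for every compact $B\subset G$ and all large $k$.
\end{itemize}
\end{proposition}

\begin{proof}
Item 1 holds because $\psi$ is a word and one of its powers lies in $\mathcal S$. Item 2 follows from $\cR_k\psi^k(\cR)\subset\cR$, applied also to the reversed system. If $\cR$ is dense, it meets the open set $\mathcal S^{-1}\cdot y$ for every $y\in G$, so $\cR=G$. Likewise $\cC=G$, and the last assertion follows from item 1.
\end{proof}

Let $Z$ be the intersection of a Levi subgroup with the center of $G$. It has finite index in the center of the Levi subgroup, so $G/\overline Z$ has finite semisimple center. Levi subgroups are conjugate, so $\psi(Z)=Z$.

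\begin{proposition}\label{center}
A locally controllable system is controllable if, and only if, $Z\subset\cR\cap\cC$ and the induced system on $G/\overline Z$ is controllable.
\end{proposition}

\begin{proof}
The conditions are clearly necessary. If $Z\subset\cR$, then $\cR Z=\cR$ by Proposition \ref{basic}, and $\cR\overline Z=\cR$ because $\cR$ is open. So $\cR$ is the full preimage of its projection. The same applies to $\cC$.
\end{proof}

\section{Conditions for Controllability}\label{main}

We begin with two lemmas. The first is the mechanism behind \cite[Lemma 4.1]{SM}. The second is a discrete-time form of the main result of \cite{ADS}.

\begin{lemma}\label{finiteorder}
Let $H$ be connected and semisimple with finite center, and let $X=X_\el+X_\hy+X_\un$ be the Jordan decomposition of an element of its Lie algebra. Then $X_\el+X_\un$ is a limit of elements $X'$ such that $[X',X_\hy]=0$ and $\exp X'$ has finite order.
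\end{lemma}

\begin{proof}
The centralizer of $X_\el+X_\hy$ is reductive. By the Jacobson--Morozov theorem it contains $Y$ such that $X_\un-\varepsilon Y$ is elliptic for all $\varepsilon>0$. Then $X_\el+X_\un-\varepsilon Y$ is elliptic, so it is tangent to a torus that centralizes $X_\hy$. In a torus the elements of finite order are dense.
\end{proof}

\begin{lemma}\label{spread}
Let $G$ have finite semisimple center, let $s\in\mathcal S$, and let $H\subset G$ be a connected Lie subgroup normalized by $s$. Suppose that $H$ is compact, or that its Lie algebra lies in $\fr g^0(\Ad s)$. Then for every $x\in H$ there is $k\ge1$ with $xs^k\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $\alpha$ be conjugation by $s$, and let $B$ be an open neighborhood of $e$ in $H$. Put $O_k=B\alpha(B)\cdots\alpha^{k-1}(B)$ and $O=\bigcup_kO_k$. For small $B$ we have $O_ks^k=(Bs)^k\subset\mathcal S$. So it suffices to show that $O=H$ for every $B$.

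Suppose that this is true for a closed connected normal $\alpha$-invariant subgroup $H_1$ and for $H/H_1$. Then $H_1\subset O$ and $OH_1=H$. Since $O_k\alpha^k(O)\subset O$, we get $O=H$. Using the radical and its closed derived series, we are left with three cases.

If $H$ is compact, the open sets $\alpha(O)\subset O$ have the same Haar measure. Hence $O\subset\overline{\alpha(O)}\subset B\alpha(O)=O$, and $O$ is open and closed.

If $H$ is a vector space on which $\alpha$ is irreducible, then $\alpha$ is an isometry of some norm, and the $O_k$ contain arbitrarily large balls.

If $H$ is semisimple, we may replace $\alpha$ by a power and assume that it is conjugation by $b=\exp X$, with $X_\hy=0$. Then $O_k=(Bb)^kb^{-k}$. By Lemmas \ref{finiteorder} and \ref{elem}, any $x\in H$ lies in some $(Bb)^j$. Moreover $\exp((1+j/k)X)\in Bb$ for large $k$, so $b^{j+k}\in(Bb)^k$. Hence $x\in O_{j+k}$.
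\end{proof}

\subsection{Main results}

\noindent{\bf Semigroups in an arbitrary connected Lie group.} The obstructions live on three kinds of objects attached to $G$.

The \emph{flag manifold} of $G$ is $\mathbb F=G/P$, where $P$ is the preimage of a minimal parabolic subgroup of $G/R$. It is compact.

The group $Q=G/\overline{[G,R]}$ has a reductive Lie algebra $\fr s\oplus\fr z$. Fix a Cartan decomposition $\fr s=\fr k\oplus\fr p$, and let $K$ be the connected subgroup with Lie algebra $\fr k\oplus\fr z$. It is the product of a compact group and a vector group, it contains the center $Z(Q)$, and $K/Z(Q)$ is compact. Each element of $Q$ is uniquely of the form $k\exp X$ with $k\in K$ and $X\in\fr p$.

\begin{definition}
A \emph{winding function} is the pullback to $G$ of a function $\Theta(k\exp X)=\omega(k)$, where $\omega:K\to\R$ is a nonzero continuous homomorphism.
\end{definition}

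If $G$ has finite semisimple center, the winding functions are just the nonzero characters $G\to\R$. On the universal cover of $\mathrm{SL}(2,\R)$ they measure the angle in the polar decomposition.

\begin{definition}
An \emph{affine quotient} of $G$ is a continuous affine action on a finite-dimensional real vector space $V$ whose image contains all translations and whose linear part is irreducible and nontrivial. It is \emph{causal} if the linear part preserves a closed convex cone other than $\{0\}$ and $V$.
\end{definition}

An affine map that commutes with such an image is a translation by an invariant vector, so it is the identity. In particular the center of $G$ acts trivially. We call a subset \emph{nontrivial} if it is neither empty nor the whole space.

\begin{theorem}\label{thmA}
Let $G$ be a connected Lie group and $S\subset G$ a semigroup with nonempty interior. Then $S\ne G$ if, and only if, at least one of the following holds.
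\begin{itemize}
\item[1-] $S$ maps a nontrivial closed subset of $\mathbb F$ into itself.
\item[2-] Some winding function is bounded below on $S$.
\item[3-] $S$ maps a nontrivial closed convex subset of a causal affine quotient into itself.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas. Assume that $S\neq G$ and put $S^\circ=\inte S$. Then $e\notin S^\circ$ and $SS^\circ\cup S^\circ S\subset S^\circ$. If a closed set $D$ is invariant under $S^\circ$, the closure of $S^\circ D$ is invariant under $S$, and similarly for closed convex hulls. So items 1 and 3 need only be proved for $S^\circ$.

\begin{lemma}\label{reductive}
If $S^\circ$ misses $\overline{[G,R]}$, then item 1 or item 2 holds.
\end{lemma}

\begin{proof}
We may assume that $G=Q$, keeping the notation $S^\circ$ for its image. Suppose that item 1 fails. Then each orbit $S^\circ x$ is dense in $\mathbb F$ and meets each open set $(S^\circ)^{-1}y$, so $S^\circ$ is transitive. Theorem \ref{sanmartin}, applied to $Q/Z(Q)$, gives $S^\circ Z(Q)=Q$. Hence there is a compact $B\subset S^\circ\cap K$ with $BZ(Q)=K$.

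The open semigroup $S^\circ\cap K$ misses the compact factor of $K$. By Lemma \ref{elem}, some homomorphism $\omega:K\to\R$ is positive on it. Let $\Theta$ be the associated winding function.

Take $s\in S$ and write $s=k_1ak_2$, where $k_i\in K$, $a\in\exp\fr a$ and $\fr a\subset\fr p$ is maximal abelian. For each $w$ in the Weyl group $\mathcal W$ we can choose $x_w,y_w\in B$ such that
$$x_w\,s\,y_w=z_w\,w(a),\qquad z_w\in Z(Q).$$
Then $\omega(z_w)=\omega(x_w)+\Theta(s)+\omega(y_w)$. Since $\prod_ww(a)=e$, the product of all the $x_wsy_w$ equals $\prod_wz_w$. It lies in $S^\circ\cap K$, so $\sum_w\omega(z_w)>0$. Therefore $\Theta(s)\ge-2\max_B\omega$.
\end{proof}

Suppose now that $S^\circ$ meets $\overline{[G,R]}$. Among the closed connected normal subgroups of $G$ that lie in $R$ and miss $S^\circ$, choose one of maximal dimension and pass to the quotient. This is the reduction used in \cite{Lawson}. An affine quotient of the new group is one of the old group. Renaming, we have $[\fr g,\fr r]\ne0$ and
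\begin{equation}\label{reduced}
\begin{gathered}
S\text{ is open},\quad e\notin S,\quad\text{and }S\text{ meets every nontrivial}\\
\text{closed connected normal subgroup of }G\text{ contained in }R.
\end{gathered}
\end{equation}

\begin{lemma}\label{structure}
In this situation there is a normal vector subgroup $V$ with $SV=G$, and an affine quotient of $G$ on $V$ in which $V$ acts by its own translations. Moreover:
\begin{itemize}
\item[1-] the closed convex cone $\Omega$ generated by $S\cap V$ is $G$-invariant, has interior points, and differs from $V$;
\item[2-] there is a linear form $\ell\ne0$, nonnegative on $\Omega$, whose ray is fixed by $P$;
\item[3-] there is $a\in P/V$ such that $\ell\circ a=\lambda\ell$ with $0<\lambda<1$, and such that $\{a^{-j}pa^j:j\ge0\}$ is relatively compact for each $p\in P/V$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Theorem \ref{lawson} to $S\cap R$. The homomorphism $\phi$ is open onto its image, so $S$ misses $\ker\phi$. By (\ref{reduced}), the intersection of the conjugates of $\ker\phi$ is discrete. Hence the maps $d\phi\circ\Ad(g)$, $g\in G$, separate the points of $\fr r$.

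Let $\chi:\fr r\to\R$ be the linear part of $d\phi$. It vanishes on the nilpotent ideal $[\fr g,\fr r]$, so it is also the linear part of each $d\phi\circ\Ad(g)$. The identity
$$[X,Y]=\chi(X)Y-\chi(Y)X$$
holds in the Lie algebra of $\Aff^+(\R)$, and therefore in $\fr r$. Thus $\ker\chi$ is a nonzero abelian ideal of $\fr g$ on which $\fr r$ acts by scalars. Let $V$ be the corresponding closed connected subgroup. Since $S$ misses all compact subgroups, (\ref{reduced}) shows that $V$ is a vector group and that $SV=G$. By Weyl's theorem $V$ is a completely reducible $G$-module.

The cone $\Omega$ has interior points, and $\Omega\ne V$ by Lemma \ref{elem}. Given $g\in G$, choose $s\in S\cap gV$ and $s'\in S\cap g^{-1}V$. For $v\in S\cap V$ and $j\geq1$, the element $sv^js'$ of $S\cap V$ is the vector $j\,(g\cdot v)+ss'$. Dividing by $j$ and letting $j\to\infty$, we get $g\cdot v\in\Omega$. This proves item 1.

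Write $P/V=MAN^+\cdot(R/V)$, where $MAN^+$ is a minimal parabolic subgroup of the Levi subgroup of $G/V$. The dual cone $\Omega^*$ is nonzero, invariant and contains no line. We find $\ell$ as in Vinberg \cite{Vinberg}. Take $Y$ in the open positive chamber of $\fr a$, separating the weights on $V^*$. In the span of $\Omega^*$, the top eigenspace of $Y$ is a weight space, stable under $M$ and fixed by $N^+$. It contains a nonzero element of $\Omega^*$, namely a rescaled limit of $\exp(tY)\ell_0$ for a suitable $\ell_0\in\Omega^*$. Averaging this element over the compact image of $M$ gives item 2.

The form $\ell$ is strictly positive on the open set $S\cap V$. So the submodule annihilated by all translates of $\ell$ misses $S$, and it is zero by (\ref{reduced}). Hence $\ell$ generates $V^*$. Its line is stable under $P$, so it generates $V^*$ under the negative root spaces alone, and its weight has multiplicity one. By complete reducibility, $V$ is irreducible. It is nontrivial because $[\fr g,\fr r]\ne0$.

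If $R\ne V$, we take $a$ in the central subgroup $R/V$. If $R=V$, we take $a=\exp Y$. The trace of $Y$ on $V^*$ is zero, so its top eigenvalue is positive unless $Y$ acts trivially. In that case $G$ would act through a compact group, and averaging $\ell$ would give a nonzero invariant form, which is impossible. This proves item 3.

Finally, $\ker\chi$ has a complementary subalgebra: a Levi subalgebra, plus a line of $\fr r$ that commutes with it if $\chi\ne0$. This defines an affine quotient of the universal cover of $G$ on $V$. The center acts trivially, so the action descends to $G$.
\end{proof}

\begin{lemma}\label{convex}
In the affine action of Lemma \ref{structure}, $\ell$ is bounded below on some orbit $S\cdot x$.
\end{lemma}

\begin{proof}
The group $P$ acts by increasing affine maps on the line $V/\ker\ell$, which we identify with $\R$ through $\ell$. Choose $s_+,s_-\in S$ projecting to $a$ and $a^{-1}$. On the line, $s_+$ is a contraction and $s_-$ is an expansion. Let $c_+$ and $c_-$ be their fixed points.

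Let $s\in S\cap P$ project to $p$. By Lemma \ref{elem} there is a bounded sequence $t_j\in S$ projecting to $a^{-j}p^{-1}a^j$. Then $s\,s_+^j\,t_j\,s_-^j$ lies in $S\cap V$, so it moves every point of the line to the right. Evaluating at $c_-$ gives
$$s\bigl(s_+^j(t_j(c_-))\bigr)\ge c_- .$$
The points $t_j(c_-)$ are bounded. Letting $j\to\infty$, we obtain $s(c_+)\ge c_-$ for every $s\in S\cap P$.

Since $G/P$ is compact and $SV=G$, there is a compact $B\subset S$ such that every $s\in S$ satisfies $st\in P$ for some $t\in B$. Fix $y\in V$ with $\ell(y)=c_+$. As $\Omega$ has interior points, there is $x\in V$ with $x-t\cdot y\in\Omega$ for all $t\in B$. The linear part of $s$ preserves $\Omega$, and therefore
$$\ell(s\cdot x)\ge\ell(st\cdot y)\ge c_- .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
The group $G$ is transitive on $\mathbb F$ and on each affine quotient, and winding functions are unbounded below on $G$. So each item implies $S\ne G$. Conversely, let $S\neq G$. Either Lemma \ref{reductive} applies, or we can reduce to (\ref{reduced}). In the second case, the closed convex hull of the orbit in Lemma \ref{convex} is invariant and lies in a half-space, which gives item 3.
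\end{proof}

Consequently, a right-invariant system that satisfies the rank condition is controllable exactly when its semigroup presents none of the three obstructions.

\medskip
\noindent{\bf A rank condition for linear systems.} From now on $G$ has finite semisimple center. The classical spectral condition is $\fr g^0=\fr g$. To weaken it, we let the system travel along $G^0$, which changes the eigenvalues of the monodromy $\Ad(g)\bpsi^k$.

\begin{definition}\label{defh}
A \emph{loop} is an element $s=g\psi^k$ with $g\in G^0\cap\inte\cR_k$. It is \emph{admissible} if $\fr g^0(\Ad s)$ is invariant under $\bpsi_\hy\bpsi_\un$. We denote by $\fr h_c$ the smallest $\bpsi$-invariant subalgebra that contains $\fr t$ and $\fr g^0(\Ad s)$ for all admissible loops $s$.
\end{definition}

If $\fr h_c=\fr g$, then at most $\dim\fr g$ loops are needed to verify it. Recall that the joint spectral radius of a compact family of matrices is $\lim_k\max\|A_1\cdots A_k\|^{1/k}$.

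\begin{definition}\label{defcrit}
The system is \emph{critical} if there are an irreducible quotient $V$ of the $\Gamma$-module $\fr n/([\fr n,\fr n]+\fr t)$ and a sign $\varepsilon=\pm1$ with the following property. On $V$, the map $\bpsi^\varepsilon$ has spectral radius less than $1$, and the family $\{(\Ad(F(u))\bpsi)^\varepsilon:u\in U\}$ has joint spectral radius exactly $1$.
\end{definition}

We also consider the following condition on the drift.
\begin{itemize}
\item[(J)] The restriction of $\bpsi$ to $\fr g^0$ is diagonalizable over $\mathbb C$, or $\fr g^0$ is nilpotent.
\end{itemize}

\begin{theorem}\label{thmB}
Let $G$ be connected with finite semisimple center, and let (\ref{sys}) be locally controllable.
\begin{itemize}
\item[1-] If $\fr h_c=\fr g$, the system is controllable.
\item[2-] If the system is noncritical and {\rm(J)} holds, then it is controllable if, and only if, $\fr h_c=\fr g$.
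\end{itemize}
\end{theorem}

The second item needs two lemmas.

\begin{lemma}\label{admissible}
Under {\rm(J)}, every loop is admissible.
\end{lemma}

\begin{proof}
An automorphism of $\fr g$ that fixes $\fr g^0$ pointwise commutes with $\Ad(G^0)$. Let $M=\Ad(g)\bpsi^k$ with $g\in G^0$. In the first case of (J), $\bpsi_\hy\bpsi_\un$ fixes $\fr g^0$ pointwise, so it commutes with $M$.

In the second case, $\Ad(g)$ is trivial on the successive quotients of the lower central series of $\fr g^0$. So $M$ and $\bpsi^k$ have the same eigenvalues on $\fr g^0$, and $M_\hy$ fixes $\fr g^0$ pointwise. It then commutes with $\Ad(g)$ and $M$, hence with $\bpsi^k$, hence with $\bpsi_\hy$ and $\bpsi_\un$.
\end{proof}

Write $\fr g/\fr n=\fr s\oplus\fr z$, with $\fr s$ semisimple and $\fr z$ central. Choose $m\geq1$ such that $\bpsi^m$ is the exponential of a derivation. On $\fr g/\fr n$ it equals $e^{\ad X}$ for some $X=X_\el+X_\hy+X_\un\in\fr s$. Let $\Gamma_m=G\rtimes m\Z$, and let $\pi:\Gamma_m\to\Gamma_m/N$ be the projection. The element $c=\exp(-X)\,\pi(\psi^m)$ is central in $\Gamma_m/N$.

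Take a Cartan decomposition $\fr s=\fr k\oplus\fr p$ and a maximal abelian $\fr a\subset\fr p$ with $X_\hy\in\fr a$. The subgroup $K\subset G/N$ with Lie algebra $\fr k$ is compact, and $G/N=K\exp(\fr a\oplus\fr z)K$. The Lie algebra of $\pi(G^0)$ is the centralizer of $X_\hy$, so it contains $\fr a\oplus\fr z$ and $X$. For $Y\in\fr a\oplus\fr z$ put $d(Y)=\exp(Y)\,c$, and define
\begin{align*}
\Phi&=\{Y:\ d(Y)^j=\pi(s)\text{ for some }j\ge1\text{ and some }s\in\mathcal S\cap\Gamma_m\},\\
\Phi^0&=\{Y:\ d(Y)^j=\pi(s)\text{ for some }j\ge1\text{ and some loop }s\in\Gamma_m\}.
\end{align*}
Both sets are open and stable under rational convex combinations, hence convex. They are analogues of Benoist's limit cone \cite{Benoist} and of the joint spectrum of Breuillard and Sert \cite{BS}.

In any finite-dimensional representation of $\Gamma_m/N$ the elements $d(Y)$ commute. The logarithms of the moduli of their eigenvalues are therefore affine functions $\mu(Y)$, which we call \emph{exponents}. We have $\pi(\psi^m)=\exp(X_\el+X_\un)\,d(X_\hy)$, with commuting factors, and the first factor has only eigenvalues of modulus one. So $\psi^m$ and $d(X_\hy)$ have the same hyperbolic part in every such representation.

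\begin{lemma}\label{transport}
If the system is controllable, then $\Phi^0=\Phi$. This set contains $X_\hy$ and a point of $\fr z$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $d_0=d(X_\hy)$, which commutes with $\pi(G^0)$. Consider the elements $y\in\pi(G^0)$ such that $yd_0^j$ is the image of a loop for some $j$. They form an open semigroup in $\pi(G^0)$. It contains $\exp j(X_\el+X_\un)$ for large $j$, because $\psi^{mj}$ is a loop. By Lemmas \ref{finiteorder} and \ref{elem}, it is all of $\pi(G^0)$. Taking $y=e$ gives $X_\hy\in\Phi^0$.

\emph{Step 2.} Let $\fr n=\fr n_1\supset\fr n_2\supset\cdots$ be the lower central series, with subgroups $N_i$. Call $Y$ generic if $\mu(Y)\ne0$ for each exponent $\mu$ of the modules $\fr n_i/\fr n_{i+1}$ such that $\mu(X_\hy)\ne0$. This excludes finitely many hyperplanes. Let $Y\in\Phi$ be generic, and let $s\in\mathcal S$ satisfy $\pi(s)=d(Y)^j$. Put $L=G^0\rtimes m\Z$, so that $s\in LN$. We claim that $s$ is conjugate under $N$ to an element of $L$.

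Suppose that, after a conjugation, $s=l\exp B$ with $l\in L$ and $B\in\fr n_i$. For $C\in\fr n_i$,
$$\exp(-C)\,s\,\exp C\ \in\ l\,\exp\bigl(B+(I-\Ad l^{-1})C\bigr)\,N_{i+1}.$$
Since $Y$ is generic, $I-\Ad l^{-1}$ is invertible on $\fr n_i/(\fr n_{i+1}+\fr n_i\cap\fr g^0)$. So $C$ can be chosen to put the right-hand side in $LN_{i+1}$. The claim follows by induction.

\emph{Step 3.} Write $s=xlx^{-1}$, with $x\in N$ and $l\in L$. By controllability, $\psi^{mq}x^{-1}$ and $x\psi^{mq}$ lie in $\mathcal S$ for some $q$. Hence
$$\psi^{mq}\,l^n\,\psi^{mq}=(\psi^{mq}x^{-1})\,s^n\,(x\psi^{mq})$$
is a loop for every $n\ge1$. By Step 1 there is a loop $t$ with $\pi(t)=\exp(-q(X_\el+X_\un))\,d_0^{\,i}$ for some $i$. Multiplying by $t$ on both sides gives a loop with image $d_0^{\,2(i+q)}d(Y)^{jn}$. Letting $n\to\infty$, we see that $Y\in\overline{\Phi^0}$. So the open convex set $\Phi^0$ is dense in $\Phi$, and the two sets coincide.

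\emph{Step 4.} By Proposition \ref{basic} there is $k\in m\Z$ such that $K\pi(\psi^k)$ and $\pi(\psi^k)K$ lie in the image of $\mathcal S$. For every word $w\in\Gamma_m$, the decomposition of $G/N$ gives $Y$ and $j$ with
\begin{equation}\label{cartan}
K\,\pi(\psi^kw\psi^k)\,K=K\,d(Y)^jK\ \subset\ \pi(\mathcal S\cap\Gamma_m).
\end{equation}
Thus $\Phi$ contains $Y$ and its images under the Weyl group. Their average lies in $\fr z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
For item 1, let $G_1$ be the set of $g$ such that $\psi^k(g^{\pm1})\in\overline\cR$ for all $k\in\Z$. By Proposition \ref{basic}, it is a closed $\psi$-invariant subgroup and $\overline\cR G_1=\overline\cR$. It contains $G^0$ and $T$, by Lemma \ref{spread} applied to a power of $\psi$.

Let $s$ be an admissible loop, and put $\fr e=\fr g^0(\Ad s)$. For $x\in\exp\fr e$, Lemma \ref{spread} gives $xs^j\in\mathcal S$ for some $j$. As $s^j$ is a loop, $x\in\cR G^0\subset\overline\cR$. Hence $\exp(\bpsi^k\fr e)\subset\overline\cR$ for $k\ge0$. By admissibility $\bpsi^k\fr e=\bpsi_\el^k\fr e$ for all $k\in\Z$, and the negative powers of $\bpsi_\el$ are limits of positive ones. So the inclusion holds for all $k\in\Z$, and $\exp\fr e\subset G_1$.

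The Lie algebra of $G_1$ therefore contains $\fr h_c=\fr g$, and $\cR$ is dense. The reversed system has the same $\fr h_c$, so $\cC$ is dense too. By Proposition \ref{basic} the system is controllable.

For item 2, assume that the system is controllable and that $\fr h_c\ne\fr g$. All loops are admissible by Lemma \ref{admissible}. By Lemma \ref{transport} there are $Y_0\in\Phi\cap\fr z$ and a loop $s_0$ with $\pi(s_0)=d(Y_0)^j$. This loop acts trivially on $\fr g/\fr n$, so $\fr h_c+\fr n=\fr g$. It follows that the image of $\fr h_c\cap\fr n$ in $\fr n/([\fr n,\fr n]+\fr t)$ is a $\Gamma$-submodule. It is proper, since a subalgebra of $\fr n$ that maps onto $\fr n/[\fr n,\fr n]$ is $\fr n$. Let $V$ be an irreducible quotient in which this submodule vanishes.

No loop has an eigenvalue of modulus one on $V$. Since $\Phi^0=\Phi$, each exponent of $V$ has a constant strict sign on $\Phi$. Let $V_1$ be an irreducible $\Gamma_m$-submodule of $V$. By Schur's lemma its exponents agree at $Y_0$, so they all have the same sign. Suppose that this sign is negative. Then $\psi^m$ has spectral radius less than $1$ on $V_1$, hence on $V=\sum_i\psi^iV_1$. So all exponents of $V$ are negative at $X_\hy$, and therefore on all of $\Phi$.

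The $\Gamma_m$-module $V$ is a sum of irreducible ones, so the $d(Y)$ are simultaneously diagonalizable on it over $\mathbb C$. By (\ref{cartan}), the words in $\Gamma_m$ are then uniformly bounded on $V$. The joint spectral radius of the system on $V$ is thus at most $1$. As the system is noncritical, it is less than $1$.

Since $N/T$ is simply connected, $V=N/N'$ for a closed normal subgroup $N'$ of $\Gamma$. The element $\pi(s_0)$ is central, so $\Gamma_m$ acts by conjugation on the coset $Vs_0\subset\Gamma_m/N'$. This action is affine, with linear part the given representation on $V$. A vector $v\in V$ acts as the translation by $(I-\Ad s_0)v$, so $G$ is transitive. Let $p$ be the fixed point of $\psi^m$. For $g\in\cR_{mk}$, the point $g\cdot p=(g\psi^{mk})\cdot p$ is obtained from $p$ by $k$ affine maps from a compact family whose linear parts have joint spectral radius less than $1$. So $\cR\cdot p$ is bounded, which contradicts $\cR=G$.

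If the sign is positive, the same argument applied to the inverses of the words shows that $\cC\cdot p$ is bounded. This contradicts $\cC=G$.
\end{proof}

\medskip
\noindent{\bf Inner drifts.} Suppose that $\psi(g)=hgh^{-1}$. On any space on which $G$ acts, we then have the \emph{induced system} $y_{k+1}=F(u_k)h\cdot y_k$. The next criterion needs neither loops nor noncriticality.

\begin{theorem}\label{thmC}
Let $G$ be connected with finite semisimple center, and let (\ref{sys}) be locally controllable, with $\psi(g)=hgh^{-1}$. Assume that
\begin{itemize}
\item[(a)] every nonzero character $\Ad(G)\to\R$ takes both signs on $\Ad(F(U)h)$;
\item[(b)] in every causal affine quotient, $h$ has a fixed point or its linear part has an eigenvalue of modulus greater than $1$.
\end{itemize}
Then the system is controllable if, and only if, the induced systems have no nontrivial closed invariant set in $\mathbb F$ and no nontrivial closed convex invariant set in a causal affine quotient.

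Assumption {\rm(a)} holds if $h\in[G,G]$, and {\rm(b)} holds if $\Ad(h)$ is diagonalizable over $\mathbb C$.
\end{theorem}

\begin{proof}
Suppose that there is no such invariant set. The images of the words form a semigroup in $\Ad(G)$ that contains the open set $\Ad(\mathcal S)$. The winding functions of $\Ad(G)$ are characters, and by (a) none is bounded below on this semigroup. By Theorem \ref{thmA}, the semigroup is all of $\Ad(G)$. Since $\mathcal S$ is stable under multiplication by words, there is $s=g\psi^k\in\mathcal S$ with $\Ad s=I$. Then $gh^k$ is central, so $s^n=g^n\psi^{kn}$.

We claim that some power of $g$ lies in $G^0$. The map $\Ad(g)=\bpsi^{-k}$ commutes with $\bpsi_\hy$. In $G/R$, the centralizer of $\bpsi_\hy$ has finitely many components, and its identity component is the image of $G^0$. Also $R\subset G^0N$, because $\bpsi$ is trivial on $\fr r/\fr n$. So $g^n=g_0\exp Y$ for some $n\geq1$, $g_0\in G^0$ and $Y\in\fr n$. The nilpotent map $\ad Y$ commutes with $\bpsi_\hy$, so $\bpsi_\hy Y-Y$ is central. The center lies in $\ker(\bpsi_\hy-I)$ and $\bpsi_\hy$ is diagonalizable. Hence $Y\in\fr g^0$, which proves the claim. Now $s^n$ is a loop with central subalgebra $\fr g$, and Theorem \ref{thmB} gives controllability.

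Conversely, let the system be controllable. Choose a compact $B\subset G$ with $B\cdot y=\mathbb F$ for all $y\in\mathbb F$. Since $B\psi^k\subset\mathcal S$ for large $k$, the induced system on $\mathbb F$ is controllable.

Let $V$ be a causal affine quotient and $D\subset V$ a nonempty closed convex invariant set. If $h$ fixes a point $p$, the surjection $g\mapsto g\cdot p$ maps trajectories to trajectories, so $D=V$. Otherwise $\|A^k\|$ grows exponentially, where $A$ is the linear part of $h$. Choose $p$ such that $h^k\cdot p$ grows at most polynomially, by fixing its component in the expanding subspace. By Proposition \ref{basic}, applied to a compact set that realizes a large ball of translations, $D$ contains the image under $h^k$ of the unit ball around $p$ for all large $k$. So $D$ contains points $h^k\cdot p\pm v_k$ with $|v_k|=\|A^k\|$, and its recession cone contains a line. The largest subspace of that cone is invariant under the linear parts of all words, hence under $G$. By irreducibility, $D=V$.

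If $h\in[G,G]$, a character vanishes at the interior point $\Ad(h^k)$ of the image of $\mathcal S$. If it is nonzero, it takes both signs on words, which gives (a). If $\Ad(h)$ is diagonalizable, the unipotent part of the affine map $h$ commutes with the image of $G$, so it is trivial. A semisimple affine map has a fixed point, which gives (b).
\end{proof}

\begin{remark}
The proofs use only that $F(U)$ is a compact set containing $e$. Theorems \ref{thmB} and \ref{thmC} therefore apply to continuous-time linear systems with a compact convex control range containing $0$. One takes for $\psi$ the time-one map of the drift, and for $F(U)$ the set reachable from $e$ at time one.
\end{remark}

\subsection{Examples}

In the examples the drift is conjugation by an element $h$. Suppose that a connected open set $\Sigma\subset G$ contains $h$ and finitely many other points. Then there is a smooth embedding $F$ of a closed ball $U\subset\R^{\dim G}$ such that $F(0)=e$, $F(U)h\subset\Sigma$, and the given points are interior to $F(U)h$. Such a system satisfies the ad-rank condition.

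\begin{example}
Let $G=\mathrm{SO}_0(1,3)\ltimes\R^4$ be the Poincar\'e group. It is perfect, $\mathbb F$ is the sphere of null directions, and the only affine quotient is Minkowski space. Our results cover every locally controllable system with inner drift. If all eigenvalues of the linear part of $h$ have modulus one, then $\fr g^0=\fr g$ and the system is controllable. Otherwise Theorem \ref{thmC} applies.

The convex obstruction does occur. Let $\Sigma$ be the set of maps $x\mapsto Ax+b$ with $b$ in the open future cone. Take $h\in\Sigma$ with linear part a boost, and let $F(U)h\subset\Sigma$ contain a pure translation in its interior. The system is controllable modulo the radical, by Theorem \ref{thmC} for the Lorentz group. It is not controllable on $G$, because the closed future cone is invariant.

If instead $h\in\Sigma$ is a translation, the cone is still invariant, but the system is controllable. So assumption (b) cannot be omitted.
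\end{example}

\begin{example}\label{parabola}
Let $G$ be the group of the maps
$$(y,z)\longmapsto(e^\beta y+b,\ e^\gamma z+ay+c).$$
Let $\Sigma$ be defined by
$$\gamma>2\beta,\qquad c>b^2+\frac{(a-2be^\beta)^2}{4(e^\gamma-e^{2\beta})}.$$
Its elements map the region $z\ge y^2$ into itself. Take $h(y,z)=(e^{-2}y,\,e^{-3}z+1)$. Let $F(U)h\subset\Sigma$ contain in its interior the two maps with $a=b=0$, $c=1$ and $(\beta,\gamma)=(-1,-1)$ or $(0,1)$. The fixed point $p$ of $h$ lies in the region, hence so does $\cR\cdot p$. The system is not controllable.

Modulo the vertical translations, the two chosen maps are admissible loops. Their central subalgebras contain the directions of $a$ and of $b$, respectively. By Theorem \ref{thmB} the quotient system is controllable. Every affine quotient of $G$ factors through this quotient, and $h$ has a fixed point in it, so all the induced affine systems are controllable. The flag manifold is a point. Thus assumption (a) cannot be omitted, and $\fr h_c$ detects an obstruction that no irreducible affine quotient detects.
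\end{example}

\begin{example}\label{excrit}
Let $G=\Aff^+(\R)$, $h(x)=x/2$ and
$$F(u)h:\ x\longmapsto\frac{1+u_1}{2}\,x+u_2,\qquad u\in[-\tfrac12,1]\times[-1,1].$$
Here $G^0$ is the stabilizer of $0$, and $\cR$ and $\cC$ are unions of cosets $gG^0$. The induced system on $G/G^0=\R$ can perform all small translations, so the system is controllable. Every loop has slope less than $1$, so $\fr h_c=\fr g^0\ne\fr g$. Condition (J) holds, but the system is critical.
\end{example}

\begin{example}\label{exJ}
Take $G$ as in Example \ref{parabola} and $h(y,z)=\frac12(y,\,y+z)$. Let $F(U)h\subset\{\gamma<0\}$ contain $(y,z)\mapsto(2y,z/2)$ in its interior. Now $G^0$ is the group of linear maps in $G$, and (J) fails. The system is noncritical: the relevant multipliers are $e^{\gamma-\beta}$, which equals $1$ at $h$, and $e^\beta$, which equals $\frac12$ at $h$ and reaches the value $2$.

The set $\cR\cdot0$ contains the horizontal axis, and hence its images $z=ky$ under the powers of $h$. Since $\cR G^0=\cR$, the closure of $\cR$ contains the vertical translations. These form a $\psi$-invariant subgroup, so $\overline\cR=G$ by Proposition \ref{basic}. Also $\cC=G$, because $h^k\to0$ on the plane. The system is controllable.

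However, the central subalgebra of a loop meets the translations in $\{0\}$ or in a nonvertical line, and such a line is not invariant under $h$. So $\fr h_c=\fr g^0\ne\fr g$.
\end{example}

\section{Conclusion}

Theorem \ref{thmA} identifies the obstructions to controllability for accessible right-invariant systems, with no assumption on the connected group. For locally controllable discrete-time linear systems, after the reduction to finite semisimple center, Theorem \ref{thmB} adds a rank condition for controllability to the accessibility condition of \cite{CSV}. It is always sufficient, and it is necessary for noncritical systems that satisfy (J). Theorem \ref{thmC} gives a geometric test for the inner drifts that satisfy (a) and (b).

We do not have a criterion for all linear systems. Examples \ref{excrit} and \ref{exJ} show that boundary controls of a critical system, and Jordan blocks on the unit circle, can produce controllability that admissible loops do not record.

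\end{document}
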